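# Unique but unstable equilibria in block-structured ecological systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large Lotka–Volterra systems with block variance and correlation profiles, approximate message passing predicts equilibrium abundances through a system of fixed-point equations. Clenet and Gueddari obtain this prediction for weak interactions, and identify existence and uniqueness for the equations as the main obstacle to a general theorem. We show that the prediction can be unique and exact, and yet describe a state that the dynamics almost never approaches. Throughout, interactions are centered and Gaussian, some blocks may vanish, and growth rates are positive and constant on each community. First, for every $\varepsilon\in(0,1/2]$, we construct a model with one free correlation coefficient $\rho$. For every $\rho$, the equations have a unique positive solution and, with high probability, there is a unique non-invadable equilibrium, which follows the predicted law. It is globally stable for $\rho\le1-\varepsilon$. At $\rho=1$, a fraction at least $1-\varepsilon$ of the eigenvalues of its community matrix are real and positive, although the interaction matrix is stable. Second, a positive fraction of unstable eigenvalues already occurs with two communities and unit growth rates. It suffices that one community be positively correlated, that the correlation between the two be negative, and that sizes and variances be suitably chosen. Third, when correlations between distinct communities are nonnegative, any equilibrium with the predicted law has only $o(n)$ eigenvalues with real part above a fixed positive level, whatever the variances.

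## 1. Introduction

### 1.1. Motivations

Since May [2], random matrices have been used to relate the stability of an ecosystem to the statistics of its interactions. One lasting conclusion is that negative correlation between reciprocal effects, the signature of predation, is stabilizing [3]. In the Lotka–Volterra (LV) model, the same statistics determine which species persist and at what abundance [4].

Approximate message passing (AMP) has made the abundance predictions rigorous for the Gaussian orthogonal ensemble [5], symmetric variance profiles [6] and elliptic matrices [7]. Using the general AMP theorem of [8], Clenet and Gueddari [1] treat block variance and correlation profiles under a weak-interaction condition, $\|S\|_\infty<1/8$. They observe numerical agreement well beyond this condition. They also formulate a general conjecture, whose main missing ingredient they identify as existence and uniqueness for the fixed-point equations.

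The dynamical meaning of these results comes from diagonal stability, under which the non-invadable equilibrium attracts all positive trajectories [9]. Without it, a non-invadable equilibrium can be unstable, as is classical in low dimension [10]. For large random systems, the evidence suggests that this difficulty can be ignored. Gibbs et al. [11] and Stone [12] find that, for unstructured interactions, stability is decided by the interaction matrix regardless of abundances. Poley, Baron and Galla [13] obtain a criterion of the same kind for a hierarchical model with constant correlation. Block structure is known to produce intricate spectra [14] and dispersal-induced instabilities [15]. To our knowledge, however, the stability of the AMP equilibrium under a correlation profile has not been studied rigorously beyond diagonal stability.

We show that this equilibrium can be unstable in nearly every direction while every static prediction remains correct. We also show that negative correlation *between* communities is necessary for such an extensive instability.

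### 1.2. Model and assumptions

The abundances of $n$ species evolve according to
$$\dot u=u\odot\big(r-(I-\Sigma)u\big),\qquad u(0)\in(0,\infty)^n. \tag{1}$$
An equilibrium $u\ge0$ is *non-invadable* if $r-(I-\Sigma)u\le0$. The non-invadable equilibria are exactly the solutions of
$$u=(r+\Sigma u)_+. \tag{2}$$
Put $\mathcal J(u)=\operatorname{diag}(u)(\Sigma-I)$. The *community matrix* is the restriction of $\mathcal J(u)$ to the surviving species. It has the same nonzero eigenvalues as $\mathcal J(u)$, and these are eigenvalues of the Jacobian of (1). The system is *diagonally stable* if $D(I-\Sigma)$ has positive definite symmetric part for some positive diagonal $D$.

We write "w.h.p." for "with probability tending to one as $n\to\infty$". The constants $c,C>0$ never depend on $n$. Operations on vectors are componentwise.

### 1.3. Outline of the article

Section 2 states the three theorems and describes the construction. Section 3 gives their consequences for [1] and for the usual stability criteria, and Section 4 discusses their limits. Appendix A constructs a class of strongly interacting models in which the static theory is exact. Appendices B, C and D prove the theorems.

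## 2. Main results

### 2.1. Model setup

The species are divided into $K$ communities $I_k$ of sizes $\alpha_kn$. The $\alpha_k$ are positive rationals, and $n\to\infty$ along admissible values.

The pairs $(\Sigma_{ij},\Sigma_{ji})$, $i<j$, and the diagonal entries are independent, centered and Gaussian. For $i\in I_k$ and $j\in I_l$, the entry $\Sigma_{ij}$ has variance $s_{kl}^2/n$ and, if $i\ne j$, correlation $\rho_{kl}$ with $\Sigma_{ji}$. Write $S=(s_{kl}^2)$ and $R=(\rho_{kl})$. As in [8], but unlike in [1, Theorem 1], $S$ may have zero entries, provided no row vanishes. The growth rate equals $r_k>0$ on $I_k$.

Let $A_{kl}=\alpha_l\rho_{kl}s_{kl}s_{lk}$, $B_{kl}=\alpha_ls_{kl}^2$ and $\xi\sim\mathcal N(0,1)$. The equations of [1] are
$$\delta=\mathbf 1-A\chi,\qquad\sigma^2=BQ, \tag{3}$$
where
$$\gamma_k=\mathbb P(\sigma_k\xi+r_k>0),\qquad\chi_k=\frac{\gamma_k}{\delta_k},\qquad Q_k=\frac{\mathbb E(\sigma_k\xi+r_k)_+^2}{\delta_k^2}.$$
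A *positive solution* has $\delta,\sigma>0$. It predicts the law $\mu_k=\mathcal L\big((\sigma_k\xi+r_k)_+/\delta_k\big)$ in community $k$.

We call a model **determinate** if:

- system (3) has exactly one positive solution;
- w.h.p., there is exactly one non-invadable equilibrium $u^\star$;
- in probability, for each $k$, the empirical measure of $(u^\star_i)_{i\in I_k}$ tends to $\mu_k$ in the Wasserstein distance $d_2$, and the proportion of survivors in $I_k$ tends to $\gamma_k$.

In a determinate model, $u^\star$ satisfies the conclusion of [1, Theorem 1].

### 2.2. Main results

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. There exist $K$, $\alpha$, $S$, $r$, a pair of distinct communities, and $c>0$ with the following properties. Give this pair the correlation $\rho$, and set all other entries of $R$ to $-1$.*

1. *For every $\rho\in[-1,1]$, the model is determinate.*
2. *For every $\rho\le1-\varepsilon$, w.h.p. the system is diagonally stable, and every trajectory converges to $u^\star$.*
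3. *For $\rho=1$, w.h.p.:*
   - *(a) a fraction at least $1-\varepsilon$ of the eigenvalues of the community matrix at $u^\star$ are real and larger than $c$;*
   - *(b) all eigenvalues of $\Sigma-I$, and of its restriction to the survivors, have negative real part;*
   - *(c) every trajectory is bounded, and for Lebesgue-almost every initial condition the trajectory does not converge.*

Since $\gamma_k>1/2$, part 3(a) gives at least $(1-\varepsilon)n/2$ unstable directions. A positive fraction of unstable directions requires neither many communities, nor unequal growth rates, nor perfect correlations.

**Theorem 2.** *Let $K=2$, $r=\mathbf 1$, $\rho_{11}>0$ and $\rho_{12}<0$. There exist $\alpha$, $S$ and $c>0$ such that the model is determinate and, w.h.p., the community matrix at $u^\star$ has at least $cn$ eigenvalues with real part at least $c$. Moreover, w.h.p., for almost every initial condition the trajectory does not converge.*

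The sign condition on $\rho_{12}$ is sharp.

**Theorem 3.** *Assume that $\rho_{kl}\ge0$ for all $k\ne l$. The variances and the $\rho_{kk}\in[-1,1]$ are arbitrary. Fix a positive solution of (3). Let $u\in\mathbb R_+^n$ be a random vector, with any dependence on $\Sigma$, whose empirical measure on each $I_k$ tends to $\mu_k$ in $d_2$, in probability. Then, for every $\eta>0$,*
$$\frac1n\#\{\text{eigenvalues }\lambda\text{ of }\mathcal J(u):\operatorname{Re}\lambda\ge\eta\}\xrightarrow[n\to\infty]{\mathbb P}0 .$$

### 2.3. The example

Informally, the model of Theorem 1 is built around a central community 1.

A large, fast community 0 has correlation $\rho$ with community 1. At $\rho=1$, the resulting positive feedback slightly exceeds the self-regulation of community 1.

A large *buffer* community has predator–prey interactions with community 1. At equilibrium, it supplies enough negative feedback to make the model determinate. But it is very slow, so it does not prevent small deviations from growing.

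Finally, a long predator–prey chain $1,2,\dots,L$ contains nearly all species. Each link is much slower than the previous one. The feedback through an unstable fast partner has its sign reversed, so the instability passes down the whole chain.

This last mechanism is a random block analogue of Schwarz's tridiagonal matrices [16]. The use of graded time scales goes back to Fisher and Fuller [17].

## 3. Applications

### 3.1. Unique solvability is not enough

For a block profile, every solution $(p,\zeta)$ of the $2n$ equations in [1, Conjecture 2] is constant on blocks. Those with $1+\zeta>0$ correspond to positive solutions of (3), through $p=\sigma^2$ and $1+\zeta=1/\delta$. In our examples there is exactly one such solution, and yet $\lim_{t\to\infty}u(t)$ fails to exist for almost every initial condition.

Thus, as a statement about the long-time limit of (1), the result of [1] cannot be extended to all profiles with a unique positive solution. By Theorem 1, this remains so even if an $\varepsilon$-change in one correlation coefficient would restore diagonal stability. As a statement about the solution of (2) alone, the conjecture holds in our examples.

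### 3.2. Static stability criteria

Let $F=B\operatorname{diag}(\gamma/\delta^2)$. The usual zero-frequency criterion of the cavity method asks that the spectral radius of $F$ be less than one. Gaussian integration by parts gives
$$\mathbb E(\sigma\xi+r)_+^2=\gamma\sigma^2+r\,\mathbb E(\sigma\xi+r)_+ . \tag{4}$$
Hence $F\sigma^2<\sigma^2$ at every positive solution, and therefore
$$\operatorname{spr}(F)<1. \tag{5}$$
This criterion cannot detect the instabilities above. By part 3(b) of Theorem 1, the spectrum of the interaction matrix can miss them too. The principle of [11, 12] therefore does not extend to general correlation profiles.

### 3.3. Predation within and between communities

Theorem 3 allows arbitrarily strong predation *within* communities. It covers the profiles of Figure 1 and Applications 1 and 3 of [1], and those of Application 2 whenever $\rho_{12}\ge0$. There, an equilibrium with the predicted law has no extensive instability, even far beyond $\|S\|_\infty<1/8$. By Theorem 2, any negative correlation *between* communities, however weak, can remove this guarantee.

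## 4. Discussion

The equations (3) are invariant under a change of variables that speeds up or slows down whole communities (Section A.1). They therefore carry no information about relative time scales. With nonnegative correlations between communities, this loss creates no extensive instability. With negative ones, nearly the whole spectrum can become unstable.

Our examples use vanishing blocks and very unequal variances, and Theorem 1 uses unequal growth rates. They do not determine the best constant that could replace $1/8$ in [1]. We prove that trajectories fail to converge, but we do not estimate the size of their fluctuations. Theorem 3 does not assert that an equilibrium with the predicted law exists. Nor does it exclude $o(n)$ unstable eigenvalues, or eigenvalues whose real parts tend to zero. We do not know whether more than $n/2$ unstable directions are possible asymptotically in a determinate model.

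## Appendix A. A class of determinate models

We use standard Gaussian estimates [19]. W.h.p. $\|\Sigma\|\le C$, with $C$ independent of $R$. For $M\ge N$, the singular values of an $M\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt M$, with probability at least $1-2e^{-t^2/2}$. A community index on a vector or matrix denotes the corresponding block.

### A.1. Time scales

Let $\Theta$ be diagonal, equal to $\theta_k>0$ on $I_k$. Then $(\Theta\Sigma\Theta^{-1},\Theta r)$ is a block model with the same $\alpha$ and $R$, and with $s_{kl}$ replaced by $s_{kl}\theta_k/\theta_l$. We call it the *rescaled model*.

The maps $u\mapsto\Theta u$ and $(\delta_k,\sigma_k)\mapsto(\delta_k,\theta_k\sigma_k)$ are bijections between the solutions of (2), respectively (3), for the two models. Rescaling thus preserves determinacy. It also preserves diagonal stability and the spectra of the principal submatrices of $\Sigma$.

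In the variable $v=\Theta^{-1}u$, the rescaled dynamics is
$$\dot v=\Theta v\odot\big(r-(I-\Sigma)v\big). \tag{6}$$
The matrix $\mathcal J$ of the rescaled model at $\Theta u^\star$ is similar to $\Theta\mathcal J(u^\star)$.

### A.2. Approximate equilibria

The following lemma uses the method of [5–7, 18].

**Lemma 4.** *Fix a positive solution of (3). There are random vectors $h^t$, $t\ge2$, and numbers $e_t\to0$ such that, for each $t$:*

- *w.h.p., $\|h^t-r-\Sigma h^t_+\|\le e_t\sqrt n$;*
- *the empirical measure of $h^t$ on $I_k$ tends, in $d_2$ and in probability, to the law of $\phi_k(\sigma_k\xi+r_k)$, where $\phi_k(x)=x_+/\delta_k-x_-$.*

*Proof.* Identify vectors indexed by communities with block-constant vectors. Set $v^0=\sqrt Q$, $x^1=\Sigma v^0$ and
$$v^t=(x^t+r)_+/\delta,\qquad x^{t+1}=\Sigma v^t-(1-\delta)v^{t-1}\qquad(t\ge1).$$
The associated density evolution is the centered Gaussian family with
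$$\mathbb EZ_k^{s+1}Z_k^{t+1}=\sum_lB_{kl}\,\mathbb EV_l^sV_l^t,\qquad V_l^0=\sqrt{Q_l},\qquad V_l^t=(Z_l^t+r_l)_+/\delta_l .$$
By (3), every $Z_k^t$ has variance $\sigma_k^2$. The Onsager coefficient is therefore $A\chi=1-\delta$, as in our recursion.

Theorem 2.1 of [8] applies, with the community label as parameter: the activations are Lipschitz and nondegenerate, and the row sums of the variance profile are bounded below. It states that the empirical law of $(x_i^1,\dots,x_i^t)_{i\in I_k}$ tends to that of $(Z_k^1,\dots,Z_k^t)$, in $d_2$ and in probability.

For standard jointly Gaussian $\xi,\xi'$ with correlation $\omega$, the Hermite expansion and the inequality $1-\omega^j\le j(1-\omega)$ give
$$\mathbb E\big(f(\xi)-f(\xi')\big)^2\le\mathbb Ef'(\xi)^2\;\mathbb E(\xi-\xi')^2 .$$
So $d_k^t=\mathbb E(Z_k^{t+1}-Z_k^t)^2$ satisfies $d^{t+1}\le Fd^t$, and $d^t\to0$ by (5).

Put $h^t=\phi(x^t+r)=x^t+r+(1-\delta)v^t$. Then $h^t_+=v^t$, and
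$$r+\Sigma v^t-h^t=x^{t+1}-x^t+(1-\delta)(v^{t-1}-v^t).$$
Both claims follow. ∎

### A.3. The buffer

Let $\tau\in(0,1]$, let $\Lambda$ be an integer, and put $M=\Lambda N$. Let $X,Z$ be independent $M\times N$ matrices with i.i.d. $\mathcal N(0,1/M)$ entries, and put $Y=\tau X+\sqrt{1-\tau^2}\,Z$. For $x\in\mathbb R^N$, let $D_x=\operatorname{diag}(\mathbf 1\{(Xx)_i<1\})$.

**Lemma 5.** *There is $\Lambda_0(\tau)\ge32/\tau^2$ such that, for $\Lambda\ge\Lambda_0(\tau)$, w.h.p.*
$$v^\top Y^\top D_xXv\ge\frac{\tau}{300}\|v\|^2\qquad\text{for all }x,v\in\mathbb R^N.$$

*Proof.* For fixed $x$ and unit $v$, a row satisfies both $(Xx)_i\le0$ and $|(Xv)_i|\ge0.1/\sqrt M$ with probability at least $0.42$. These events form a class of VC dimension $O(N)$. By the VC uniform law of large numbers [19, §8.3] and bounded differences, w.h.p. all their empirical frequencies are within $O(\Lambda^{-1/2})$ of their probabilities. For large $\Lambda$ the frequencies all exceed $0.4$, so $v^\top X^\top D_xXv\ge1/250$.

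Now condition on $X$, with $\|X\|\le2$. By Sauer's lemma, there are at most $(e\Lambda)^{N+1}$ distinct matrices $D_x$. For each of them, $\|Z^\top D_xX\|\le2\|Z^\top O\|$, where $O$ is an $M\times N$ isometry whose range contains that of $D_xX$. The matrix $Z^\top O$ is $N\times N$ with i.i.d. $\mathcal N(0,1/M)$ entries. A union bound with $t=2\sqrt{N\log(e\Lambda)}$ gives, w.h.p.,
$$\sup_x\|Z^\top D_xX\|\le8\sqrt{\log(e\Lambda)/\Lambda}.$$
Take $\Lambda$ large. ∎

A *core* is a block model such that:

- community 1 has size $N$, and the other sizes are fixed multiples of $N$;
- the variance profile is symmetric and irreducible;
- $\rho_{kl}=-1$ whenever $k\ne1$ and $l\ne1$.

Keeping its interaction matrix $\Sigma'$ unchanged, we add a buffer community $\diamond$ of size $M$. Its only interactions are
$$\Sigma_{\diamond1}=-gX,\qquad\Sigma_{1\diamond}=gY^\top,$$
independent of the core. Thus $\rho_{1\diamond}=-\tau$.

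**Proposition 6.** *Fix a core, $\tau$ and $\Lambda\ge\Lambda_0(\tau)$. There is $g_0$, independent of $r$ and of the core correlations $\rho_{1l}$, such that for $g\ge g_0$ the buffered model is determinate. For fixed $g$, all $\delta_k$ and $\sigma_k$ lie in an interval $[c,C]$, uniformly over positive $r$ with $\max_kr_k=1$.*

*Proof.* By homogeneity, assume $\max_kr_k=1$.

*Step 1: existence for (3).* Let $C_0\ge1$ bound the row sums of $B$ within the core, and take $\tau g^2\ge32C_0$. We have $A_{kl}=\rho_{kl}B_{kl}$, $B_{1\diamond}=g^2$ and $B_{\diamond1}=g^2/\Lambda$. Let $\mathcal B$ be the box
$$\chi_1\in[0,8/(\tau g^2)],\qquad\chi_\diamond\in[1/4,1],\qquad\chi_k\in[0,2]\quad(k\ne1,\diamond).$$
For $\chi\in\mathcal B$, the vector $\delta=\mathbf 1-A\chi$ is bounded and satisfies
$$1\le\delta_\diamond\le2,\qquad\delta_1\ge1+\tau g^2\chi_\diamond-2C_0\ge\frac{\tau g^2}8,\qquad\delta_k\ge\frac12+(B\chi)_k\quad(k\ne1,\diamond).$$
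The last inequality uses $2B_{k1}\chi_1\le1/2$. Hence $\gamma/\delta\in\mathcal B$ for all $\gamma\in[1/2,1]^K$.

Put $\omega_\diamond=\tau/2$, and $\omega_k=1$ otherwise. The same bounds, together with $g^2\chi_1/\Lambda\le\tau/4$ and $\tau g^2\chi_\diamond/2\ge4C_0$, give
$$B(\chi\omega)\le\delta\omega-(\tau/4)\mathbf 1. \tag{7}$$

Write $q=\sigma^2$. For any $\bar q>0$, Brouwer's theorem gives a fixed point of
$$(\chi,q)\mapsto\big(\gamma(q)/\delta(\chi),\ \min\{\bar q,\,BQ(\chi,q)\}\big)$$
in $\mathcal B\times[0,\bar q]^K$. At this point, (7) yields $F(\delta\omega)\le(1-c)\delta\omega$, while (4) yields
$$q\le BQ\le Fq+C(1+\|q\|_\infty)^{1/2}\mathbf 1 .$$
These constants depend on neither $\bar q$ nor $r$. Considering $\max_kq_k/(\delta_k\omega_k)$, we see that $q$ and $BQ$ are bounded independently of $\bar q$ and $r$. For large $\bar q$ the truncation is inactive, and we have a positive solution.

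Some $Q_k$ is bounded below, because some $r_k$ equals 1. The inequalities $\sigma_k^2\ge B_{kl}Q_l$ and $Q_l\ge\sigma_l^2/(2\delta_l^2)$, with irreducibility, then bound every $\sigma_k$ from below.

*Step 2: uniqueness for (2).* Let $x$ be the core part of $u$, and $r'$ that of $r$. Equation (2) is equivalent to $u_\diamond=(r_\diamond-gXx_1)_+$ together with $x=(x-\Psi(x))_+$, where
$$\Psi(x)=(I-\Sigma')x-r'-gY^\top(r_\diamond-gXx_1)_+$$
and the last term is placed in block 1. By Lemma 5, integrated along a segment, that term is strongly monotone in $x_1$ with modulus $\tau g^2/300$.

Outside the rows and columns of community 1, $\Sigma'$ is antisymmetric up to a diagonal of norm $o(1)$. So
$$v^\top\Sigma'v\le2\|\Sigma'\|\,\|v_1\|\,\|v\|+o(1)\|v\|^2 .$$
For large $g$ we obtain, w.h.p. and for all $x,x'$,
$$\langle\Psi(x)-\Psi(x'),x-x'\rangle\ge\frac12\|x-x'\|^2+\frac{\tau g^2}{400}\|x_1-x_1'\|^2. \tag{8}$$

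For a Lipschitz, strongly monotone map, $x=(x-\Psi(x))_+$ has a unique solution $x^\star$, and $\|x-x^\star\|\le C\|x-(x-\Psi(x))_+\|$. Here $C$ depends only on the Lipschitz and monotonicity constants [20, Theorem 2.3.3]. Consequently $u^\star$ exists and is unique, and
$$\|v-u^\star\|\le C\|v-(r+\Sigma v)_+\|\qquad\text{for all }v. \tag{9}$$

*Step 3: the law.* Take any positive solution of (3), and apply (9) to $v=h^t_+$ from Lemma 4. With $h^\star=r+\Sigma u^\star$, we get $\|h^\star-h^t\|\le Ce_t\sqrt n$ w.h.p.

Letting $t\to\infty$, the empirical measure of $h^\star$ on $I_k$ tends to the law of $\phi_k(\sigma_k\xi+r_k)$, which has no atom. Since $u^\star=h^\star_+$, this gives the limits $\mu_k$ and $\gamma_k$. Finally, $\gamma_k$ determines $\sigma_k$, and then $\mu_k$ determines $\delta_k$. So the positive solution is unique. ∎

### A.4. Non-convergence

**Lemma 7.** *If $u^\star$ is the only non-invadable equilibrium and its community matrix has an eigenvalue with positive real part, then almost no trajectory converges.*

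*Proof.* The limit of a positive trajectory is an equilibrium. It is non-invadable, since otherwise some coordinate would grow exponentially. So it equals $u^\star$.

By the center-stable manifold theorem [22, Theorem III.7], the points whose forward orbit stays near $u^\star$ lie on a $C^1$ manifold of positive codimension. The initial condition of a convergent trajectory lies in the preimage of this manifold under the flow at some integer time. Flow maps are diffeomorphisms onto their images, so these preimages are null sets. ∎

## Appendix B. Proof of Theorem 1

### B.1. Construction

Community 0 has size $M=\Lambda N$, and communities $1,\dots,L$ have size $N$. Let $X_0,X_0'$ be $M\times N$ with i.i.d. $\mathcal N(0,1/M)$ entries. Let $X_1,\dots,X_{L-1}$ be $N\times N$ with i.i.d. $\mathcal N(0,1/N)$ entries. All these matrices are independent. With $b^2=1+\varepsilon/2$, the nonzero blocks of the core are
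$$\Sigma_{01}=bX_0,\qquad\Sigma_{10}=b\big(\rho X_0+\sqrt{1-\rho^2}X_0'\big)^\top,$$
$$\Sigma_{l,l+1}=t_lX_l,\qquad\Sigma_{l+1,l}=-t_lX_l^\top\qquad(1\le l<L).$$
Add a buffer with $\tau=1$, numbered $\diamond=L+1$. Set $r_0=1$ and $r_k=\nu$ for $k\ne0$. The model of the theorem is the rescaling of this one by $\theta_k=\theta^k$. Below, $\Sigma$ and $u^\star$ refer to the model before rescaling.

We choose the parameters in the order $\Lambda$, $L$, $(t_l)$, $g$, $\nu$, $\theta$.

**Choice of $\Lambda$.** For large $\Lambda\ge\Lambda_0(1)$, each of the following holds w.h.p.

*(G1) If $\rho\le1-\varepsilon$, the symmetric part of $\Sigma$ has norm less than 1.* Indeed, it is supported on the blocks $(0,1)$ and $(1,0)$. Its norm tends to $b\sqrt{(1+\rho)/2}\,(1+\Lambda^{-1/2})$, and $b^2(1+\rho)/2\le1-\varepsilon^2/4$.

*(G2) We have $\|bX_0\|\le3/2$. If $\rho=1$, then $v^\top\Sigma v\le0.9\|v\|^2$ for all $v\ge0$.* Indeed, $v^\top\Sigma v=2b\,v_0^\top X_0v_1$. The nonnegative unit vectors of $\mathbb R^M$ have Gaussian width at most $\sqrt{M/2}$. Chevet's inequality and concentration bound $x^\top X_0y$ by $2^{-1/2}+\Lambda^{-1/2}+o(1)$, uniformly over unit $x\ge0$ and unit $y$. Finally, $b/\sqrt2<0.8$.

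*(G3) After deleting any $2N$ or fewer rows of $bX_0$, all squared singular values are at least $1+\varepsilon/4$.* This is a union bound over the at most $(e\Lambda/2)^{2N}$ sets of exactly $2N$ rows, with $t=3\sqrt{N\log\Lambda}$. The property survives the deletion of columns.

**Choice of $L$ and $(t_l)$.** Put
$$L=\lceil8\Lambda/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{50L},\qquad p=\lfloor(1/2-\eta)N\rfloor .$$
There is $a_0\in(0,1)$ such that, w.h.p.:

*(G4) For $1\le l<L$, we have $\|X_l\|\le3$, and every $p\times p$ submatrix of $X_l$ has at most $\eta N$ singular values below $a_0$.*

To see this, fix a submatrix with singular values $\varsigma_i$, and consider $N^{-1}\sum_i(2-\varsigma_i/a_0)_+$. By the quarter-circle law, its mean is eventually at most $\eta/2$ if $a_0$ is small. By the Hoffman–Wielandt inequality, it is $(a_0N)^{-1}$-Lipschitz in the underlying standard Gaussian variables, as in [21]. It therefore exceeds $\eta$ with probability at most $e^{-cN^2}$. There are at most $4^N$ submatrices.

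Now define $\beta_1=2$ and, recursively,
$$t_l^2=2\beta_l/a_0^2,\qquad\beta_{l+1}=36t_l^2/\varepsilon .$$

**Choice of $g$ and $\nu$.** Take $g\ge\max(g_0,40)$ and $\nu\le1/g$. Then $\|\Psi(0)\|\le3\sqrt n$ w.h.p. Apply (8) to $x^\star$ and $0$, using $\langle\Psi(x^\star),x^\star\rangle=0$. This gives
$$\|u_1^\star\|^2\le200\|\Psi(0)\|^2/g^2\le1800\,n/g^2 .$$
An extinct species $i$ of community 0 has $(bX_0u_1^\star)_i\le-1$. We can therefore fix $g$ so large that, w.h.p., community 0 has at most $N$ extinct species.

By Proposition 6, the $\sigma_l$ stay bounded below as $\nu\to0$. Fix $\nu$ so small that, at $\rho=1$,
$$1/2<\gamma_l<1/2+\eta/2\qquad(1\le l\le L). \tag{10}$$

For any $\theta$, part 1 now follows from Proposition 6 and Section A.1. Part 2 follows from (G1) and the theorem of [9] that, under diagonal stability, $u^\star$ attracts all positive trajectories. From now on, $\rho=1$.

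### B.2. Counting positive eigenvalues

Let $E$ be diagonal, with value $E_0=1$ on community 0, $E_l=(-1)^{l-1}$ for $1\le l\le L$, and $E_\diamond=-1$. Then $E\Sigma$ is symmetric. On the surviving species, put $U=\operatorname{diag}(u^\star)$ and
$$H(z)=E\big(z(\Theta U)^{-1}+I-\Sigma\big),\qquad z>0 .$$
This matrix is symmetric, and its kernel is the eigenspace of $\Theta U(\Sigma-I)$ for the eigenvalue $z$.

Let $n_-$ count negative eigenvalues. As $z$ crosses a singular point of $H$, $n_-(H(z))$ changes by at most the dimension of the kernel. So, if $H(z)$ and $H(z')$ are invertible and $z<z'$, the rescaled community matrix has at least
$$|n_-(H(z))-n_-(H(z'))| \tag{11}$$
eigenvalues in $(z,z')$.

*Reduction to a well-conditioned matrix.* By determinacy, there is $a>0$ such that w.h.p. each community has at most $\eta N/2$ survivors with abundance outside $[a,1/a]$. Discard them. In each of the communities $1,\dots,L$, discard further survivors until exactly $p$ remain. By (10), this is possible and removes at most $(2L+1)\eta N$ survivors in total. At least $M-2N$ species of community 0 remain.

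Let $\hat X_0$ be the remaining submatrix of $X_0$. For $l\ge1$, obtain $\hat X_l$ from the remaining submatrix of $X_l$ by raising to $a_0$ all singular values below $a_0$. Let $\hat H(z)$ be the symmetric matrix that results from these deletions and replacements. By (G4), the replacements have total rank at most $2(L-1)\eta N$. Interlacing gives
$$|n_-(H(z))-n_-(\hat H(z))|\le4L\eta N\qquad\text{for all }z>0. \tag{12}$$

*The pivots.* On communities $0,\dots,L$, the matrix $\hat H(0)$ is block tridiagonal. Its successive Schur complements are $E_l\Delta_l$, where
$$\Delta_0=I,\qquad\Delta_1=I-b^2\hat X_0^\top\hat X_0,\qquad\Delta_{l+1}=I+t_l^2\hat X_l^\top\Delta_l^{-1}\hat X_l .$$
We claim that
$$-\beta_lI\preceq\Delta_l\preceq-(\varepsilon/4)I\qquad(1\le l\le L).$$
For $l=1$ this follows from (G2) and (G3). If it holds for $l$, then
$$-\frac{36t_l^2}{\varepsilon}I\preceq\Delta_{l+1}\preceq\Big(1-\frac{t_l^2a_0^2}{\beta_l}\Big)I=-I,$$
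which proves the claim. In particular, for each $l\le L$, the restriction of $\hat H(0)$ to communities $0,\dots,l$ has an inverse bounded independently of $n$ and $\theta$.

*Separation of time scales.* For $0\le l\le L$, choose $z_l\in[\theta^{l+1/2},2\theta^{l+1/2}]$ with $H(z_l)$ invertible. On the remaining species, the entries of $z_l(\Theta U)^{-1}$ are at most $2\sqrt\theta/a$ in communities $k\le l$. They are at least $a/\sqrt\theta$ in communities $k>l$, including the buffer.

Fix $\theta<1/2$ small, independently of $n$. The block $k\le l$ of $\hat H(z_l)$ then has a bounded inverse and the same inertia as at $z=0$. Its Schur complement is the large diagonal $Ez_l(\Theta U)^{-1}$ plus a matrix bounded independently of $\theta$. Hence
$$n_-(\hat H(z_l))=\sum_{k\le l}n_-(E_k\Delta_k)+\sum_{k>l}n_-(E_kI).$$
Since $\Delta_l$ is negative definite of size $p$, the values at $z_{l-1}$ and $z_l$ differ by exactly $p$.

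By (11) and (12), each of the $L$ disjoint intervals $(z_l,z_{l-1})$ contains at least $p-8L\eta N$ eigenvalues. All of them exceed $c=\theta^{L+1/2}$. There are at most $(L(1/2+\eta)+2\Lambda)N$ survivors. The fraction obtained is thus at least
$$\frac{1/2-10L\eta}{1/2+\eta+2\Lambda/L}\ge\frac{1-0.4\,\varepsilon}{1+0.54\,\varepsilon}\ge1-\varepsilon .$$
This proves 3(a).

### B.3. The interaction matrix and the trajectories

Let $v\ne0$ be an eigenvector of $\Sigma$, or of its restriction to the survivors, with eigenvalue $w$. Suppose that $\operatorname{Re}w\ge1$. By (G2),
$$\|v\|^2\le(\operatorname{Re}w)\|v\|^2\le3\|v_0\|\,\|v_1\|. \tag{13}$$
In particular $v_0,v_1\ne0$ and $\operatorname{Re}w\le3/2$.

If $w$ is not real, then $v^*Ev=0$, because $v^*E\Sigma v=w\,v^*Ev$ is real. Thus $\|v_0\|^2+\|v_1\|^2\le\|v\|^2/2$, which contradicts (13).

If $w$ is real, then $wv_\diamond=-gXv_1$ on the surviving buffer species. These species form the support of $D_x$ for $x=gu_1^\star/\nu$. Lemma 5 and $g\ge40$ give $\|v_\diamond\|^2\ge2\|v_1\|^2$. So
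$$\|v\|^2\ge\|v_0\|^2+3\|v_1\|^2>3\|v_0\|\,\|v_1\|,$$
which again contradicts (13). This proves 3(b).

Finally, along (6), property (G2) gives
$$\frac d{dt}\,\mathbf 1^\top\Theta^{-1}v\le r^\top v-0.1\|v\|^2 .$$
The right side is negative outside a bounded set, so all trajectories are bounded. Lemma 7 completes 3(c). ∎

## Appendix C. Proof of Theorem 2

Write $\varrho=\rho_{11}$ and $\tau=-\rho_{12}$. The core is a single community with matrix $sW$, where $W$ is $N\times N$ with variance $1/N$ and correlation $\varrho$. W.h.p. $\|W\|\le3$. Add a buffer as in Proposition 6, with $r_1=\theta<1$ and $r_\diamond=1$. The buffer has no internal interactions, so $\rho_{22}$ is irrelevant.

Rescaling community 1 by $1/\theta$ gives a determinate model with $r=\mathbf 1$. We will choose $s$ large, then $g\ge g_0$, then $\theta$ small. The constants $c,C$ below may depend on $s$ and $g$, but not on $\theta$.

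Let $\kappa=\sigma_1/\delta_1\in[c,C]$ and $V=\operatorname{diag}(u_1^\star)/\kappa$, both computed before rescaling. The entries of $V$ have limiting law $(\xi+\theta/\sigma_1)_+$, which tends to $\xi_+$ as $\theta\to0$. In particular, $\|V\|_F^2\le N$ w.h.p. for small $\theta$.

Conjugate by $\operatorname{diag}(I,\theta^{-1/2}I)$. This shows that $\theta/(\kappa s)$ times the rescaled matrix $\mathcal J$ is similar to
$$T=\begin{pmatrix}VW-V/s&\sqrt\theta\,T_{12}\\ \sqrt\theta\,T_{21}&\theta\,T_{22}\end{pmatrix},\qquad\|T_{ij}\|_F\le C\sqrt N\ \text{ w.h.p.}$$

Put $\zeta=\varrho/200$, $\bar V=\min(V,m)$ and $T_0=\bar VW\oplus0$. Choose $m$ large, depending only on $\varrho$, and then $s,g,\theta$ as announced. We can ensure that, w.h.p.,
$$\operatorname{tr}\bar V\ge0.39N,\qquad\|T-T_0\|_F\le\zeta\sqrt N,\qquad|\operatorname{tr}T|\le\frac{\varrho N}{120m}.$$
We also have $\|T_0\|\le3m$ and $\|T_0\|_F\le3\sqrt N$.

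The symmetric matrix $(W_{ij}W_{ji}-\varrho/N)_{ij}$ has norm tending to zero in probability, since the expected trace of its fourth power is $O(1/N)$. Whatever the dependence of $\bar V$ on $W$, it follows that
$$\operatorname{tr}T_0^2=\sum_{i,j}\bar V_i\bar V_jW_{ij}W_{ji}=\frac\varrho N(\operatorname{tr}\bar V)^2+o(N)\ge0.15\,\varrho N .$$
Let $x_j$ be the real parts of the eigenvalues of $T$. Then
$$\sum_jx_j^2\ge\operatorname{tr}T^2\ge(0.15\varrho-6\zeta-\zeta^2)N\ge0.11\,\varrho N .$$

Weyl's majorant theorem, and the bound $\varsigma_j(T)\le3m+\varsigma_j(T-T_0)$ on singular values, give
$$\sum_j(|x_j|-3m)_+^2\le\sum_j(\varsigma_j(T)-3m)_+^2\le\zeta^2N .$$
Since $x^2\le6m|x|+4(|x|-3m)_+^2$, we get $\sum_j|x_j|\ge\varrho N/(60m)$. The bound on the trace then gives
$$\sum_j(x_j)_+\ge\frac{\varrho N}{240m}=:c_1n .$$
As $\sum_jx_j^2\le\|T\|_F^2\le16n$, Cauchy–Schwarz shows that at least $c_1^2n/64$ of the $x_j$ are at least $c_1/2$. Lemma 7 gives the last assertion. ∎

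## Appendix D. Proof of Theorem 3

We extend the response $\chi$ to complex frequencies and use it to control a linear AMP iteration. We then count eigenvalues by Jensen's formula. The companion matrix in Section D.3 is borrowed from the Ihara–Bass formula for non-backtracking walks.

### D.1. The response at complex frequencies

Let $U_k\sim\mu_k$ and $y_k^\star=\gamma_k/\delta_k^2$. Put $a_k=(A_{kk})_-$ and $A^+=A+\operatorname{diag}(a)$. The hypothesis of the theorem says that $A^+$ has nonnegative entries. By (5), $a_ky_k^\star\le F_{kk}<1$, so
$$c_k:=1-(A^+\chi)_k=\delta_k-a_k\gamma_k/\delta_k>0 .$$

**Lemma 8.** *There is a holomorphic map $z\mapsto m(z)\in\mathbb C^K$ on $\{\operatorname{Re}z>0\}$ with the following property. If $d(z)=\mathbf 1-Am(z)$ and $G_k(z,u)=u/(z+ud_k(z))$, then*
$$\operatorname{Re}d_k(z)\ge c_k,\qquad\mathbb EG_k(z,U_k)=m_k(z),\qquad\mathbb E|G_k(z,U_k)|^2\le y_k^\star .$$

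*Proof.* We use the Earle–Hamilton theorem [23]: a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, which is the limit of the iterates. By Montel's theorem, this point depends holomorphically on holomorphic parameters.

Fix $k$ and drop the index. For $\operatorname{Re}z>0$ and $\operatorname{Re}w>c/2$, consider
$$x\mapsto\mathbb EG,\qquad G=\frac U{z+U(w+ax)} .$$
For $\operatorname{Re}x>0$ we have $|G|\le2/c$, and on $\{U>0\}$,
$$\operatorname{Re}G=|G|^2\operatorname{Re}(z/U+w+ax).$$
So the map sends the half-disc $\{\operatorname{Re}x>0,\ |x|<3/c\}$ into a compact subset. Let $x_k(z,w)$ be its fixed point, and put $y=\mathbb E|G|^2$ there.

If $\operatorname{Re}w\ge c$, the formula for $\operatorname{Re}G$ gives $(1-ay)\operatorname{Re}x>cy$. Cauchy–Schwarz gives $|x|\le\sqrt{\gamma y}$. Together these yield
$$\sqrt{\gamma/y}-a\sqrt{\gamma y}>c .$$
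The left side decreases in $y$ and equals $c$ at $y^\star$. Hence $y<y^\star$ and $|x|<\chi$.

On the closed polydisc $\{|m_l|\le\chi_l\text{ for all }l\}$, the numbers $w_k=1-(A^+m)_k$ satisfy $\operatorname{Re}w_k\ge c_k$, because $A^+\ge0$. The map $m\mapsto(x_k(z,w_k))_k$ therefore sends the closed polydisc continuously into the open one. Let $m(z)$ be its fixed point. Since $d_k=w_k+a_km_k$, it has the stated properties. ∎

### D.2. A bound uniform over diagonal matrices

For a complex diagonal matrix $G$, let $\hat m_k$ and $\hat y_k$ be the averages of $G_{ii}$ and $|G_{ii}|^2$ over $I_k$. Let $\hat\Omega$ be diagonal, equal to $(A\hat m)_k$ on $I_k$. Define
$$P_0=I,\qquad P_1=G\Sigma,\qquad P_{j+1}=G\Sigma P_j-G\hat\Omega P_{j-1}. \tag{14}$$

**Lemma 9.** *Fix $j$, $C_1$ and $\epsilon>0$. W.h.p., simultaneously for all diagonal $G$ with $\|G\|\le C_1$,*
$$n^{-1}\|P_j\|_F^2\le4\,\alpha^\top(\operatorname{diag}(\hat y)B)^j\mathbf 1+\epsilon .$$

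*Proof.* First let $G$ be deterministic. Expanding (14), $P_j$ is a sum over sets $\mathcal A$ of disjoint pairs of consecutive letters $\Sigma$ in the word $(G\Sigma)^j$. Each selected $\Sigma G\Sigma$ is replaced by $\hat\Omega$, and the term has sign $(-1)^{|\mathcal A|}$.

Apply Wick's formula to $n^{-1}\mathbb E\operatorname{tr}P_jP_j^*$. Up to $O(1/n)$, uniformly in $G$, only non-crossing pairings contribute, with paired entries traversed in opposite directions. Contracting two consecutive letters in $\Sigma G\Sigma$ produces exactly $\hat\Omega$. Each contribution can thus be identified with that of a non-crossing pairing $\pi$ of all $2j$ letters.

The total coefficient of $\pi$ is $\sum(-1)^{|\mathcal A|}$, summed over all sets $\mathcal A$ of consecutive pairs of $\pi$ that lie within one of the two halves. This vanishes unless $\pi$ has no such pair. The only non-crossing pairing with that property is the fully nested one. Hence
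$$n^{-1}\mathbb E\|P_j\|_F^2=\alpha^\top(\operatorname{diag}(\hat y)B)^j\mathbf 1+O(1/n).$$

On the event $\{\|\Sigma\|\le C\}$, the function $n^{-1}\|P_j\|_F^2$ is $O(1/n)$-Lipschitz in the underlying standard Gaussian variables. Extend it with the same Lipschitz constant. By Markov's inequality, the extension has a median at most four times the expectation above. By Gaussian concentration, it exceeds this median by $\epsilon/2$ with probability at most $e^{-cn^2}$.

Finally, on the same event, both sides of the claimed inequality are Lipschitz in $G$ for the operator norm, uniformly in $n$. A union bound over a net of $e^{O(n)}$ diagonal matrices finishes the proof. ∎

### D.3. Counting eigenvalues

Let $G(z)$ and $\Omega(z)$ be diagonal, with entries $G_k(z,u_i)$ and $(Am(z))_k$ for $i\in I_k$. Both are bounded uniformly on $\{\operatorname{Re}z>0\}$. Put
$$\mathcal C(z)=\begin{pmatrix}G\Sigma&-G\Omega\\I&0\end{pmatrix}.$$
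Writing $k(i)$ for the community of $i$, we have
$$\det(I-\mathcal C(z))=\det(I-G\Sigma+G\Omega)=\frac{\det(z-\mathcal J(u))}{\prod_i\big(z+u_id_{k(i)}(z)\big)} .$$
For an integer $p\ge2$, define
$$f(z)=\det(I-\mathcal C(z))\exp\Big(\sum_{j=1}^{2p-1}\frac{\operatorname{tr}\mathcal C(z)^j}{j}\Big).$$
This function is holomorphic on the right half-plane. Its zeros there are the eigenvalues of $\mathcal J(u)$, with multiplicity.

Moreover $f=\prod_\lambda\mathsf e(\lambda)$, where $\lambda$ runs over the eigenvalues of $\mathcal C(z)$ and $\mathsf e(\lambda)=(1-\lambda)\exp\sum_{j<2p}\lambda^j/j$. For $|\lambda|\le1$, we have $|1-\mathsf e(\lambda)|\le|\lambda|^{2p}$ [24, Lemma 15.8]. With the termwise bound for $|\lambda|\ge1$, this gives
$$\log|\mathsf e(\lambda)|\le2p|\lambda|^{2p}\quad(\lambda\in\mathbb C),\qquad\log|\mathsf e(\lambda)|\ge-2\cdot4^{-p}\quad(|\lambda|\le1/2). \tag{15}$$

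*Upper bound.* Let $\mathcal D$ be a closed disc in the right half-plane. The functions $G_k(z,\cdot)$, $z\in\mathcal D$, are uniformly bounded and uniformly Lipschitz. So, uniformly on $\mathcal D$ and in probability, the averages of $G(z)$ satisfy $\hat m\to m(z)$ and $\hat y\le y^\star+o(1)$.

The blocks of $\mathcal C^p$ are $P_p$, $-P_{p-1}G\Omega$, $P_{p-1}$ and $-P_{p-2}G\Omega$, with $\Omega$ in place of $\hat\Omega$ in (14). This replacement changes them by $o(1)$ in operator norm. Lemma 9 and (5) give $\vartheta<1$ and $C$, independent of $p$, such that w.h.p. $\sup_{\mathcal D}\|\mathcal C^p\|_F^2\le C\vartheta^pn$. By (15) and Schur's inequality $\sum|\lambda|^{2p}\le\|\mathcal C^p\|_F^2$,
$$\sup_{\mathcal D}\log|f|\le Cp\,\vartheta^pn. \tag{16}$$

*Lower bound at one point.* Let $z_0$ be large and real. Since $|G_k(z_0,u)|\le\min(1/c_k,u/z_0)$, we have $m(z_0)\to0$ as $z_0\to\infty$. Thus $\|G\Omega\|\le1/16$ for large $z_0$.

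W.h.p., the set $\{i:u_i>\sqrt{z_0}\}$ has at most $Cn/z_0$ elements. Off this set, $|G_{ii}|\le z_0^{-1/2}$. By a union bound, w.h.p. all principal submatrices of $\Sigma$ of size at most $\beta n$ have norm at most $C\sqrt{\beta\log(e/\beta)}$. Hence $\|G^{1/2}\Sigma G^{1/2}\|\le1/4$ w.h.p. for large $z_0$.

An eigenvalue $\lambda$ of $\mathcal C(z_0)$ satisfies $\det(\lambda^2+G\Omega-\lambda G^{1/2}\Sigma G^{1/2})=0$. So $|\lambda|^2\le1/16+|\lambda|/4$, and $|\lambda|\le1/2$. By (15),
$$\log|f(z_0)|\ge-4^{1-p}n. \tag{17}$$

*Conclusion.* Take $z_0>\eta$, and choose $\mathcal D$ whose interior contains $\mathcal K=\{\operatorname{Re}z\ge\eta,\ |z|\le z_0\}$. Map $\mathcal D$ conformally to the unit disc, sending $z_0$ to the center. Jensen's formula bounds the number of zeros of $f$ in $\mathcal K$ by
$$C(z_0,\eta)\Big(\sup_{\mathcal D}\log|f|-\log|f(z_0)|\Big).$$
By Schur's inequality, at most $\|\mathcal J(u)\|_F^2/z_0^2\le Cn/z_0^2$ eigenvalues have modulus above $z_0$. With (16) and (17), we obtain w.h.p.
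$$\frac1n\#\{\lambda:\operatorname{Re}\lambda\ge\eta\}\le\frac C{z_0^2}+C(z_0,\eta)\big(p\,\vartheta^p+4^{-p}\big).$$
Choosing $z_0$ large and then $p$ large makes the right side arbitrarily small. ∎
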